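# A cubic lower bound for rescaled coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dadush, Végh and Zambelli find a positive solution to $Ax=0$ by greedy coordinate descent, stretching the space by a factor of two whenever no column is violated by more than a threshold $\varepsilon$. With $\varepsilon=1/(11m)$, their algorithm makes $O(m^2\log n+m^3\log(1/\rho))$ updates on a feasible $m\times n$ matrix with unit columns and condition measure at least $\rho$. We show that, for large $m$ and as $\rho\to0$, no fixed threshold in $(0,1/2]$ improves on the order $m^3\log(1/\rho)$. For $\varepsilon\le1/10$, we give instances with $2m+1$ columns that require $\Omega(\varepsilon^{-2}m\log(1/\rho))$ updates. For $C/m\le\varepsilon\le1/2$, where $C$ is an absolute constant, we give a feasible real instance on which the algorithm, run in exact arithmetic, never terminates.

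## 1 Introduction

Consider a real matrix $A=[a_1,\dots,a_n]$ with $m$ linearly independent rows and no zero column. We call $A$ *feasible* if there is a solution to

$$Ax=0,\qquad x>0. \tag{1}$$

Dadush, Végh and Zambelli [3,4] gave a very simple polynomial algorithm for (1), which alternates between coordinate descent and rank-one rescaling. Its iteration bound is cubic in $m$. One factor $m$ comes from the number of rescalings. The other two come from a threshold $\varepsilon=1/(11m)$, which decides whether a descent step is worth taking.

A larger threshold is thus the obvious route to a faster algorithm. If the same estimates held for $\varepsilon=1/\sqrt m$, the bound would be quadratic, as for the ellipsoid method. For constant $\varepsilon$ it would be linear. The volume argument of [3] does not apply in this range, but that argument allows an arbitrary direction at each rescaling, whereas the actual directions are produced by the descent steps.

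We show that the cubic bound is inherent in the algorithm: *(i)* for small thresholds the analysis is tight, and *(ii)* above a threshold of order $1/m$ the algorithm can run forever.

**Preliminaries.** We write $\hat v=v/\|v\|$, and $\Pi$ for the orthogonal projection onto $\ker A$. Goffin's measure [7] is

$$\rho_A=\max_{\|y\|=1}\min_j\hat a_j^{\mathsf T}y .$$

The matrix is feasible exactly when $\rho_A<0$, or equivalently when its columns positively span $\mathbb R^m$. The condition measure of such a matrix is $|\rho_A|$.

> **Algorithm 1** (with threshold $\varepsilon$)
>
> Set $x:=\mathbf 1$ and $y:=Ax$.
>
> **While** $\Pi x\not>0$, choose $j$ minimizing $\hat a_j^{\mathsf T}\hat y$, and do the following.
>
> - If $\hat a_j^{\mathsf T}\hat y<-\varepsilon$, **update**: $x_j:=x_j-a_j^{\mathsf T}y/\|a_j\|^2$ and $y:=y-(\hat a_j^{\mathsf T}y)\hat a_j$.
> - Otherwise, **rescale**: $A:=(I+\hat y\hat y^{\mathsf T})A$ and $y:=2y$.
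>
> **Return** $\Pi x$.

This is the version in [4]. Theorem 2.1 there states that, for $\varepsilon=1/(11m)$ and a feasible real matrix with unit columns, it stops after $O(m^2\log n+m^3\log|\rho_A|^{-1})$ updates. The number of rescalings is $O(m\log|\rho_A|^{-1})$. The original version [3] performs the same steps, but returns a solution only when $\|y\|$ falls below a bound that implies $\Pi x>0$. Our lower bounds on the time to find a solution therefore apply to both.

It is convenient to keep the columns and $y$ fixed at a rescaling, and to change the inner product instead:

$$\langle f,g\rangle_{\rm new}=\langle f,g\rangle+3\langle f,\hat y\rangle\langle g,\hat y\rangle. \tag{2}$$

Norms and orthogonality refer to the current inner product. We call the initial one *Euclidean*. The *depth* of a vector $a$ is $-\langle a,y\rangle/\|a\|$, and its *violation* is its depth divided by $\|y\|$. A vector is *idle* if its violation is less than $\varepsilon$. A rescaling has the following effects.

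- **(R1)** No norm decreases, $\|y\|$ doubles, and $\langle f,\cdot\rangle$ is unchanged for every $f\perp y$.
- **(R2)** If $a$ has violation $\sin\theta$, then $\|a\|$ is multiplied by $\sqrt{1+3\sin^2\theta}$ and $\tan\theta$ doubles. In particular, a positive violation at most doubles.

A *run* is a sequence of iterations from a given vector $y$, without the stopping test. It is not affected by multiplying columns by positive scalars, or by adding columns that stay idle. Scaling the starting vector scales all iterates. Our results hold for every way of breaking ties.

**Our results.** The main theorem is the following.

**Theorem 1.1.** *There are constants $c_0>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $0<\varepsilon\le1/2$ there is an $n$ such that, for every sufficiently small $\rho>0$, Algorithm 1 makes at least $c_0m^3\log(1/\rho)$ updates on some feasible $A\in\mathbb R^{m\times n}$ with unit columns and $|\rho_A|\ge\rho$.*

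Since $n$ does not depend on $\rho$, this matches the upper bound of [4] as $\rho\to0$. To prove it, let $C$ be the constant of Theorem 3.1 and let $m_0=\max\{6,10C\}$. Apply Theorem 2.1 if $\varepsilon<C/m$, and Theorem 3.1 otherwise.

The result concerns Algorithm 1 as stated: exact arithmetic, greedy selection, stretching factor two, and a threshold that is fixed during the execution. Tightness is in terms of $\rho_A$. We do not prove that the bound $O(m^3L)$ of [3] is tight in terms of the encoding size $L$.

**Relation to previous work.** The update and the rescaling are due to Dunagan and Vempala [5]. Other rescaling methods appear in [1,2,8,10]. Li and Terlaky [9] showed that a single deterministic rescaling of perceptron or von Neumann type can worsen the condition measure. Hoberg and Rothvoss [8] use a threshold of order $1/m$ for the dual problem, and observe that the geometric guarantee of their rescaling is essentially optimal. Neither result bounds the length of an execution from below, and we know of no earlier lower bound of this kind for Algorithm 1.

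Some of our ingredients are familiar. Slow zigzagging between two almost opposite vectors is classical for relaxation methods. Stich, Raj and Jaggi [11] use Gram matrices with equal negative off-diagonal entries to make greedy coordinate descent visit the coordinates cyclically, and Lemma 3.6 is a variant of that idea. Lemma 3.5 uses standard facts on Blaschke products and outer functions [6].

## 2 Small thresholds

**Theorem 2.1.** *Let $m\ge6$ and $0<\varepsilon\le1/10$. For every sufficiently small $\rho>0$ there is a feasible $m\times(2m+1)$ matrix $A$ with $|\rho_A|\ge\rho$ on which Algorithm 1 makes at least*

$$\frac m{10}\log_2\frac1\rho\ \text{ rescalings}\qquad\text{and}\qquad\frac m{20\varepsilon^2}\log_2\frac1\rho\ \text{ updates}.$$

*The matrix can be chosen either integral or with unit columns.*

The run has about $m/3$ stages. In each stage $\|y\|$ is doubled $k$ times, and a zigzag then slowly undoes this growth. The difficulty is that later rescalings amplify any violation left over from a stage. We therefore end each stage with a column that makes $y$ exactly orthogonal to everything used so far. As a result, all stages together cost only one factor $2^{-k}$ in the condition measure.

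### 2.1 Analysis

Fix a rational $\sigma\in[1.4\varepsilon,1.5\varepsilon]$ and let $k$ be a large integer. In this section, implied constants may depend on $m$ and $\varepsilon$, but not on $k$.

**Lemma 2.2.** *Suppose a finite run with rational data has reached a vector $y^-\ne0$ orthogonal to all columns. Choose a rational $t>0$ such that $v=y^-/t$ has current norm in $[0.99,1]$. Add three coordinate vectors $e,f,h$ to the space, and let*

$$p=v-f,\qquad a=e-\sigma2^{-k}p,\qquad a'=-e.$$

*There is a rational $b\in h+\operatorname{span}(v,e,f)$, of Euclidean norm at most $2$, such that:*

1. *$\pm a,\pm a',\pm b$ are idle during the given run.*
2. *With $a,a',b$ added, the run continues for at least $k$ rescalings and $k/(2\varepsilon^2)$ updates. It reaches a vector $y^+$ orthogonal to all columns, whose norm at that time is $\Theta(t)$.*
3. *During the continuation, the old columns are orthogonal to $y$, both $\langle a,y\rangle$ and $\langle a',y\rangle$ are nonpositive, and $-b$ is idle. The column $b$ is used only in the last iteration.*

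*Proof.* During the given run, $e$ is orthogonal to $y$ and $p$, and $\|p\|\le2$ by (R1). Hence $\pm a$ and $\pm a'$ are idle. In the continuation $y$ stays in $\operatorname{span}(v,e,f,h)$, and by (R1) the old columns stay orthogonal to this space. We first follow the run with only $a$ and $a'$ added.

*Growth.* After $j<k$ rescalings along $v$, the violation of $a$ is at most $\sigma2^{j-k}<\varepsilon$, and that of $a'$ is zero. So $k$ rescalings take place.

*The zigzag.* Let $X=\operatorname{span}(a,a')$. At any time, write $y=z+w$ with $z\in X$ and $w\perp X$, and let $\pi-\psi$ be the angle between $a$ and $a'$. After the $k$ rescalings,

$$1.38\varepsilon\le\tan\psi\le1.51\varepsilon,\qquad t/2\le\|w\|\le t,\qquad\|z\|\ge2^{k-1}\|w\|.$$

From now on, one of $a,a'$ is orthogonal to $y$, and the other has depth $\|z\|\sin\psi>0$. An update exchanges their roles, fixes $w$, and multiplies $\|z\|$ by $\cos\psi$. A rescaling keeps their roles, and by (R1) it preserves $\langle a,a'\rangle=-1$.

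Updates continue at least as long as $\|z\|\ge2\|w\|$, since then the violation is at least $(2/\sqrt5)\sin\psi>\varepsilon$. As $-\ln\cos\psi\le\frac12\tan^2\psi$, the number of consecutive updates is at least

$$\frac{2(k-2)\ln2}{(1.51\varepsilon)^2}\ge\frac k{2\varepsilon^2}.$$

When they end, $\|y\|\le\sqrt5\,t$.

*Opening the angle.* Put $\mu=\cos\psi=1/(\|a\|\|a'\|)$. Every block of consecutive updates is finite, because $w\ne0$. After an update, the other column has violation greater than $\mu\varepsilon$. By (R2), the following block of rescalings has length $O(1+\log(1/\mu))$. Its last rescaling starts from a violation of at least $\varepsilon/2$, and so divides $\mu$ by at least $\sqrt{1+3\varepsilon^2/4}$.

Consequently, after $O(1)$ further rescalings there is a first update with $\mu\le\varepsilon/100$. It directly follows a rescaling, so its violation is at most $2\varepsilon$. After this update,

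$$\frac{\|z\|}{\|y\|}\le\frac{2\varepsilon\mu}{\sqrt{1-\mu^2}\sqrt{1-4\varepsilon^2}}\le0.021\varepsilon^2.$$

The next iteration is therefore a rescaling. After it, (R2) gives $\|z\|\le\varepsilon^2\|y\|/20$. We also have $\|y\|=O(t)$, and $\|w\|\ge t/2$ because the distance from $y$ to $X$ never decreases.

*The last update.* At this moment choose a rational $\theta$ with $\tau=\theta/\|w\|\in[1.4\varepsilon,1.5\varepsilon]$, and define

$$y^+=\frac{w+\theta h}{1+\tau^2},\qquad b=\frac{1+\tau^2}{\theta}(y^+-y)=h-\frac{z+\tau^2y}{\theta}.$$

The vector $y^+$ is the projection of $y$ onto the line through $w+\theta h$. It is orthogonal to $X$ and to $b$, so an update with $b$ produces $y^+$. The violation of $b$ is at least $\tau/\sqrt{1+\tau^2}>\varepsilon$, and all other columns are idle. Hence this update is made.

It remains to check that $b$ does not interfere earlier. The last rescaling doubled the norm of $y$. By (R1), in every earlier inner product the norm of $b-h$ was at most

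$$\Big(\frac{\varepsilon^2}{20}+\frac{\tau^2}2\Big)\frac{\|y\|}{\tau\|w\|}<\varepsilon.$$

Since $h$ was orthogonal to $b-h$ and to all earlier iterates, both $b$ and $-b$ were idle. ∎

**Proof of Theorem 2.1.** *The matrix.* Let $q=\lfloor m/3\rfloor-1\ge m/8$. Start with no columns and with $y_0=f_0$, a coordinate vector. Apply Lemma 2.2 $q$ times, obtaining $y_1,\dots,y_q$. With one more coordinate $e$, add a final pair $a=e-\sigma2^{-k}p$ and $a'=-e$, where $p=y_q/t$ is normalized like $v$ in the lemma. This pair is idle during the $q$ stages, and $t=\Theta(1)$.

These columns form a square matrix $B$ of order $3q+2$, and their Euclidean lengths lie in $[1,2]$. With another coordinate $e_*$, let

$$A=\Big[B,\ -B,\ f_0,\ \tfrac15(3f_0+4e_*),\ \tfrac15(3f_0-4e_*)\Big].$$

Append $\pm e_j$ for each of the at most two remaining coordinates. There are now $2m+1$ columns, and $A\mathbf 1=\frac{11}5f_0$. We may either normalize the columns of $B$, or multiply $A$ by a common denominator. Neither change affects the arguments below.

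The columns of $-B$ are idle by Lemma 2.2. At any time, $y-\frac{11}5f_0$ is a nonnegative combination of columns already used, and these have nonpositive inner product with $y$. Hence $\langle f_0,y\rangle>0$, and the remaining columns are idle too. The run on $A$ thus passes through the $q$ stages.

*The stopping test.* Suppose that $\bar x=\Pi x=x-A^{\mathsf T}\xi$ is positive during these stages. The three columns built from $f_0$ still have coefficient $1$ in $x$. The row of $e_*$ in $A\bar x=0$ gives $\xi^{\mathsf T}e_*=0$, and positivity gives $\xi^{\mathsf T}f_0<1$. These three columns therefore contribute $\tau f_0$ to $A\bar x$, with $\tau>12/25$.

Thus $\bar x_+-\bar x_-=-\tau B^{-1}f_0$, where $\bar x_\pm$ are the coefficients of $\pm B$. For the final column $a$, the two coefficients are $1\mp\xi^{\mathsf T}a$. Both are positive, so they differ by less than $2$. However, modulo the columns of the stages,

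$$f_0\equiv y_q=-t2^k(a+a')/\sigma.$$

The corresponding entry of $B^{-1}f_0$ has absolute value $\Omega(2^k)$, a contradiction for large $k$.

*The condition measure.* In the unnormalized $B$, replace each column $a$ by its vector $p$, and call the result $B'$. Its entries are $O(1)$ by (R1).

Consider the determinant formed by $y_i$ and the columns of $B'$ from the first $i$ stages. It does not change if we replace $y_i$ by $y_{i-1}$. The matrix is then block triangular, with diagonal entries $\pm1$ in the three coordinates of stage $i$. By induction, the determinant is $\pm1$. It follows that $|\det B'|=1/t$ and $\|B'^{-1}\|=O(1)$. Since $p=-2^k(a+a')/\sigma$, the matrix $B$ is invertible and $\|B^{-1}\|=O(2^k)$.

Let $u$ be a Euclidean unit vector. If its component orthogonal to $e_*$ has length at least $1/2$, some column among $\pm B,\pm e_j$ has inner product $-\Omega(2^{-k})$ with $u$. Otherwise, one of $(3f_0\pm4e_*)/5$ has inner product below $-1/3$. Hence $|\rho_A|=\Omega(2^{-k})$.

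Taking $k=\log_2(1/\rho)-O(1)$, the $qk$ rescalings and $qk/(2\varepsilon^2)$ updates give the stated bounds. ∎

## 3 Large thresholds

**Theorem 3.1.** *There is a constant $C$ such that, whenever $C/m\le\varepsilon\le1/2$, there is a feasible real matrix with $m$ rows and unit columns on which Algorithm 1 makes infinitely many updates and never stops.*

A *cycle* consists of a finite set of columns in a Euclidean space and a starting vector $y_0\neq0$, with two properties.

- After finitely many iterations, including at least one update, the run reaches $\alpha y_0$ with $\alpha\ge1$, and the inner product is a multiple of the initial one.
- Some nonempty finite family of nonzero vectors with sum zero is idle throughout these iterations.

The next lemma takes care of feasibility, initialization and the stopping test. Its proof is in Appendix A.

**Lemma 3.2.** *If threshold $\varepsilon$ has a cycle in dimension $D$, then for every $m>D$ there is a feasible matrix with $m$ rows and unit columns on which Algorithm 1 makes infinitely many updates and never stops.*

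Theorem 3.1 follows from Lemma 3.2 and the next two propositions.

**Proposition 3.3.** *For every $\varepsilon_0>0$ there is a $D_0$ such that every $\varepsilon\in[\varepsilon_0,1/2]$ has a cycle in dimension at most $D_0$.*

**Proposition 3.4.** *Every sufficiently small $\varepsilon>0$ has a cycle in dimension $O(1/\varepsilon)$.*

Proposition 3.3 is proved in Appendix B, and the rest of this section proves Proposition 3.4. We first construct a periodic sequence of rescaling directions. We then add columns that lead $y$ exactly from each direction to the next. Finally, we check that the greedy rule selects these columns in the intended order.

Throughout, $\varepsilon\to0$, implied constants are absolute, and

$$d=\lceil200/\varepsilon\rceil,\qquad M=6d,\qquad\eta=\varepsilon^{3/2}.$$

### 3.1 A periodic sequence of rescalings

Our vectors will be functions on $\mathbb Z$, and the $k$th rescaling direction will represent evaluation at $k$. Define $k_1=5/12$, $k_2=1/16$, and $4k_t=3k_{t-1}-k_{t-2}$ for $t\ge3$. Then $k_3=-11/192$, so $|k_t|\le1/16$ for all $t\ge2$. Put

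$$K_*(t)=(1+2t/3)\,0.99^t\quad(t\ge0),\qquad K_*(-t)=k_t\,0.99^t\quad(t\ge1).$$

**Lemma 3.5.** *There is an integer $P$ such that the following holds for all large $M$, with $N=PM$. There is a shift-invariant space $V$ of $N$-periodic real functions on $\mathbb Z$ that contains all $M$-periodic functions and has dimension $D\in[200M,N]$. With $\gamma=4^{1/D}$, some $K\in V$ satisfies*

1. *$K(0)=1$, and $3\sum_{t<0}\gamma^tK(t)f(t)=f(0)$ for all $f\in V$;*
2. *$|K(t)-K_*(t)|\le10^{-4}$ for $|t|\le N/2$.*

The proof is in Appendix A. Note that $D=O(1/\varepsilon)$, $\gamma^M\le1.01$ and $\gamma^N=O(1)$. For $k\in\mathbb Z$ define

$$\langle f,g\rangle_k=3\sum_{t<k}\gamma^tf(t)g(t),\qquad v_k(t)=\gamma^{-k/2}K(t-k).$$

Part 1 of the lemma gives

$$\langle v_k,f\rangle_k=\gamma^{k/2}f(k),\qquad\|v_k\|_k=1. \tag{3}$$

By (2), rescaling along $v_k$ turns $\langle\cdot,\cdot\rangle_k$ into $\langle\cdot,\cdot\rangle_{k+1}$. Moreover,

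$$v_{k+N}=\gamma^{-N/2}v_k,\qquad\langle\cdot,\cdot\rangle_{k+N}=\gamma^N\langle\cdot,\cdot\rangle_k. \tag{4}$$

*Round $k$* will consist of this rescaling, followed by updates that take $v_k$ to $\lambda v_{k+1}$, for a number $\lambda>1$. Put $g_k=v_k-\lambda v_{k+1}$. By (3), $\langle g_j,v_k\rangle_k=F(k-j)$, where

$$F(t)=\gamma^{t/2}\big(K(t)-\lambda\gamma^{-1/2}K(t-1)\big).$$

Let $\kappa=\langle v_k,v_{k+1}\rangle_{k+1}=\gamma^{1/2}K(1)$, so that $|\kappa-1.65|<0.0002$. Since $\langle v_k,\cdot\rangle_{k+1}=4\langle v_k,\cdot\rangle_k$, we have $F(0)=1-\lambda\kappa/4$ and $F(1)=\kappa-\lambda$. Choose $\lambda$ so that

$$F(0)=(1+\eta)F(1). \tag{5}$$

Then $1.105<\lambda<1.108$ and $0.54<F(1)<0.546$. The reason for our choice of $K_*$ is the inequality

$$\gamma^{-t/2}F(t)\le0.48\qquad\text{for all }t\not\equiv0,1\pmod N. \tag{6}$$

To verify it, let $\lambda'=\lambda\gamma^{-1/2}\in[1.1,1.11]$. For $t\ge2$,

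$$K_*(t)-\lambda'K_*(t-1)=0.99^{t-1}\big[0.99(1+2t/3)-\lambda'(1+2(t-1)/3)\big].$$

The bracket decreases with $t$ and is below $0.477$ at $t=2$. For $t=-1$ the left side is at most $5/12$, and for $t\le-2$ it is at most $2.11/16$. Part 2 of Lemma 3.5 and periodicity now give (6).

The number $G=\|g_k\|_{k+1}$ satisfies $G^2=4F(0)-\lambda F(1)$. We put $u_k=g_k/G$ and

$$\chi=\frac{F(1)}G,\qquad R=\frac{\lambda F(1)}{4F(0)}.$$

The bounds above give $0.18<\chi^2<0.19$ and $0.27<R<0.28$. In particular,

$$(1-\chi^2)\ln(1/R)>1.02. \tag{7}$$

In the inner product $\langle\cdot,\cdot\rangle_{k+1}$, passing from $v_k$ to $\lambda v_{k+1}$ multiplies the component along $u_k$ by $R$ and fixes the orthogonal component. At the end, the cosine with $u_k$ is $\chi$.

### 3.2 The updates

We shrink the component along a vector $u$ by sweeping through the vertices of a slightly tilted simplex. Let $u,e_1,\dots,e_d$ be orthonormal, and let $0<s=O(\varepsilon)$. Starting from $Z_d=1$, define for $i=d,\dots,1$

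$$r_i=\frac{s(1-i/d)}{Z_i},\qquad Z_{i-1}=Z_i+sr_i.$$

Set

$$c_i=e_i-\frac1d\sum_le_l,\qquad a_i=c_i-r_iu,\qquad z_i=Z_iu+s\sum_{l\le i}c_l,\qquad h=\frac{r_1}{\sqrt{1-1/d}}. \tag{8}$$

**Lemma 3.6.** *We have $r_1>\dots>r_d=0$ and $h^2=(1+O(\varepsilon^2))(1-Z_0^{-2})/d$. At $z_{i-1}$, the unique deepest vector among $a_1,\dots,a_d$ is $a_i$. Its depth is $(1+O(\varepsilon^2))hZ_0$, and the update with it gives $z_i$.*

The proof is in Appendix A. A *sweep* of $d$ updates thus takes $Z_0u$ to $u$. Adding a vector orthogonal to $u,e_1,\dots,e_d$ to all iterates changes no depth.

We use $T$ sweeps per round. For an integer $T=\Theta(1/\varepsilon)$, choose $s$ by continuity so that $Z_0^T=1/R$. Then $s=O(\varepsilon)$, by (13) in Appendix A. The resulting value $h_T$ of $h$ satisfies

$$h_T^2=(1+O(\varepsilon^2))\frac{1-R^{2/T}}d,\qquad\frac{h_T}{h_{T+1}}=1+\frac1{2T}+O(\varepsilon^2).$$

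As $T$ goes from a small to a large constant multiple of $1/\varepsilon$, the quantity $(1+0.1/T)h_T\chi$ passes from above $\varepsilon$ to below it. Fix the first $T$ in this range for which it is at most $\varepsilon$. Then

$$(1+0.1/T)\,h\chi\le\varepsilon\le(1+0.7/T)\,h\chi. \tag{9}$$

It remains to place the simplices in $V$. For $l\in\mathbb Z_M$, let $\delta_l\in V$ be the indicator function of the residue class $l$. We call these functions *combs*. They are mutually orthogonal in every $\langle\cdot,\cdot\rangle_k$. If $t$ is the largest integer below $k$ in the class $l$, then

$$\|\delta_l\|_k^2=3\gamma^t/(1-\gamma^{-M}). \tag{10}$$

Choose five intervals $I_0,\dots,I_4$ of $d$ residues each in $\mathbb Z_M$, separated by gaps of at least six residues. Assign to each $k\in\mathbb Z_N$ an interval $I(k)\in\{I_1,\dots,I_4\}$ such that $I(k)$ avoids the residues $k-2,\dots,k+3$, and $I(k)\ne I(k+1)$. The first condition excludes at most one interval, so a greedy assignment exists.

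Let $\mathcal A_k$ be the family (8) with $u=u_k$, whose vectors $e_i$ are the combs $\delta_l/\|\delta_l\|_{k+1}$ for $l\in I(k)$. By (4), $\mathcal A_{k+N}$ is a positive multiple of $\mathcal A_k$. Our set of columns is $\mathcal A_0\cup\dots\cup\mathcal A_{N-1}$.

### 3.3 Analysis

**Proof of Proposition 3.4.** Fix $k$. We work in $\langle\cdot,\cdot\rangle_{k+1}$ and write $u=u_k$.

The combs of $I(k-1)$, $I(k)$ and $I(k+1)$ vanish at $k-1,\dots,k+2$. For such a comb $\delta$, the functional $\langle\delta,\cdot\rangle_t$ is the same for $t=k-1,\dots,k+2$. By (3), it vanishes on $v_{k-1},\dots,v_{k+2}$. In particular, Lemma 3.6 applies to $\mathcal A_k$, and $T$ sweeps lead from $v_k$ to $\lambda v_{k+1}$. We show that the algorithm follows this path and then rescales.

Every point on the path has the form $y=\bar y+f$. Here $f$ lies in the span of the combs of $I(k)$, with $\|f\|=O(s\sqrt d)=O(\sqrt\varepsilon)$, and

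$$\bar y=(1-\tau)v_k+\tau\lambda v_{k+1},\qquad 0\le\tau\le1.$$

For all $j$,

$$\langle g_j,\bar y\rangle=4(1-\tau)F(k-j)+\tau\lambda F(k-j+1). \tag{11}$$

Let $y^0$ and $y^1$ be the first and last points of the current sweep, so that $\bar y$ lies between them. The intended column has depth

$$(1+O(\varepsilon^2))\,h\langle u,y^0\rangle. \tag{12}$$

*The threshold is exceeded.* Since $\|y\|\le\|y^0\|$, the intended column has violation at least $(1+O(\varepsilon^2))h\langle u,\hat y^0\rangle$. The cosine $\langle u,\hat y^0\rangle$ is smallest in the last sweep, where it equals

$$\frac{\chi Z_0}{\sqrt{1+\chi^2(Z_0^2-1)}}=\chi\Big(1+\frac{(1-\chi^2)\ln(1/R)}T+O(\varepsilon^2)\Big).$$

By (7) and (9), the violation exceeds $\varepsilon$.

*The two adjacent families.* Let $j=k\pm1$. By the orthogonality noted above, and since $I(j)\ne I(k)$, every column of $\mathcal A_j$ has depth at most $h\max\{0,\langle u_j,\bar y\rangle\}$. From (5), (6) and (11),

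$$\langle g_{k-1},\bar y\rangle\le\frac{\langle g_k,\bar y\rangle}{1+\eta},\qquad\langle g_{k+1},\bar y\rangle\le\langle g_k,\bar y\rangle-0.2(1-\tau)+\eta.$$

Since $\langle g_k,\bar y\rangle\le\langle g_k,y^0\rangle$ and $\varepsilon^2=o(\eta)$, the first inequality puts all depths in $\mathcal A_{k-1}$ below (12).

For the second inequality, recall that $Z_0-1=\Theta(\varepsilon)$ and $\eta=o(\varepsilon)$. At $y^0$ we have $1-\tau=\Omega(\varepsilon)$, because a full sweep remains. At $y^1$ we have $\langle g_k,y^1\rangle=\langle g_k,y^0\rangle/Z_0$. Hence

$$\langle g_{k+1},\bar y\rangle\le(1-\Omega(\varepsilon))\langle g_k,y^0\rangle$$

at both ends of the sweep, and by linearity in between. All depths in $\mathcal A_{k+1}$ are therefore below (12).

*The other families.* Let $j\not\equiv k-1,k,k+1\pmod N$, with $|j-k|\le N/2$. Multiply $\mathcal A_j$ by $\gamma^{(j-k)/2}$, and write its columns as $b_i=c_i'-r_iu'$. By (10), the scaled combs from which the $c_i'$ are formed have norms in $[1/1.01,1.01]$. By (4) and (R1), $\|u'\|=O(1)$. By (6) and (11),

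$$\langle u',\bar y\rangle\le0.9\langle u,\bar y\rangle.$$

Suppose first that $I(j)\ne I(k)$. The combs of $I(j)$ are orthogonal to $f$. By (3), their inner products with $\bar y$ are nonnegative, and at most two are nonzero. As $\|\bar y\|\le2$, we obtain $\langle c_i',y\rangle\ge-5/d\ge-\varepsilon/40$. Also $\|b_i\|\ge0.98$, and $h\langle u,\bar y\rangle\ge h\lambda\chi\ge\varepsilon$. The depth of $b_i$ is thus at most

$$\frac{0.9h\langle u,\bar y\rangle+\varepsilon/40+O(\varepsilon^{3/2})}{0.98}\le0.95h\langle u,\bar y\rangle,$$

which is below (12).

Suppose next that $I(j)=I(k)$. This interval contains neither $j$ nor $k$. By (10), the norms of all its combs change by the same factor between times $j+1$ and $k+1$. After one more scaling we may therefore write $b_i=c_i-r_iu''$, with the same $c_i$ as in $\mathcal A_k$. Here $\|u''\|=O(1)$ and $\langle u'',\bar y\rangle\le0.91\langle u,\bar y\rangle$.

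It follows that $\langle u-u'',y\rangle=\Omega(1)$, and so

$$-\langle b_i,y\rangle\le-\langle a_i,y\rangle-\Omega(r_i),\qquad\|b_i\|=\|a_i\|+O(r_i).$$

Since $|\langle a_i,y\rangle|=O(\varepsilon)$, the difference in norm affects the depth by only $O(\varepsilon r_i)$. Thus $b_i$ is strictly less deep than $a_i$ for $i<d$, while $b_d=a_d$. This proves that the algorithm follows the intended path.

*The end of the round.* The comparisons with the other families also hold at $y=\lambda v_{k+1}$. There, every column outside $\mathcal A_{k+1}$ has violation at most $h\chi$. The columns of $\mathcal A_{k+1}$ have violation at most $hF(0)/G=(1+\eta)h\chi$. Both numbers are below $\varepsilon$, by (9) and $\eta=o(1/T)$. The next iteration is therefore the rescaling that begins round $k+1$.

*The cycle.* Start from $v_0$ with the inner product $\langle\cdot,\cdot\rangle_0$. By (4), after $N$ rounds the vector is $(\lambda\gamma^{-1/2})^Nv_0$ and the inner product is $\gamma^N\langle\cdot,\cdot\rangle_0$. Here $\lambda\gamma^{-1/2}>1$.

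Finally, the vectors $\delta_l-\frac1d\sum_{i\in I_0}\delta_i$, for $l\in I_0$, sum to zero. At all times the combs of $I_0$ have nonnegative inner products with $y$, at most two of them nonzero. By (10), these vectors have violation at most $3/d<\varepsilon$, so they are idle. ∎

## References

1. U. Betke, Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem, *Discrete & Computational Geometry 32* (2004) 317–338.
2. S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming 153* (2015) 687–713.
3. D. Dadush, L. A. Végh, G. Zambelli, Rescaled coordinate descent methods for linear programming, *IPCO 2016*, LNCS 9682, 26–37.
4. D. Dadush, L. A. Végh, G. Zambelli, Rescaling algorithms for conic feasibility, *Mathematics of Operations Research 45* (2020). Theorem numbers refer to arXiv:1611.06427.
5. J. Dunagan, S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, *Mathematical Programming 114* (2008) 101–114.
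6. J. B. Garnett, *Bounded Analytic Functions*, Academic Press (1981).
7. J.-L. Goffin, The relaxation method for solving systems of linear inequalities, *Mathematics of Operations Research 5* (1980) 388–414.
8. R. Hoberg, T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, *IPCO 2017*, arXiv:1612.04782.
9. D. Li, T. Terlaky, Examples with decreasing largest inscribed ball for deterministic rescaling algorithms, *Optimization Online* (2015).
10. J. Peña, N. Soheili, A deterministic rescaled perceptron algorithm, *Mathematical Programming 155* (2016) 497–510.
11. S. U. Stich, A. Raj, M. Jaggi, Approximate steepest coordinate descent, *ICML 2017*, arXiv:1706.08427.

## A Proofs of technical lemmas

**Proof of Lemma 3.2.** Identify the space with $\mathbb R^D$, and normalize the set $\mathcal A$ of columns. The cycle repeats forever. Up to scaling it visits finitely many states, and the Euclidean norm of $y$ stays above some $\beta>0$.

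Let $p_1,\dots,p_r$ be the idle vectors with sum zero. For small $\theta>0$, the vectors $p_1\pm\theta e_i$, $i\le D$, are idle too. Together with $p_2,\dots,p_r$ they positively span $\mathbb R^D$. Normalize these vectors and call the resulting set $\mathcal P$. There is a $\sigma>0$ with $\max_{p\in\mathcal P}p^{\mathsf T}\xi\ge\sigma\|\xi\|_2$ for all $\xi\in\mathbb R^D$.

Put $S=|\mathcal A|+|\mathcal P|+1$ and $\Lambda=S/(\sigma\beta)$. Since $\mathcal P$ positively spans, we can write

$$\Lambda y_0-\sum_{a\in\mathcal A}a-\sum_{p\in\mathcal P}p=\sum_{p\in\mathcal P}\mu_pp,\qquad\mu_p>0.$$

For a large integer $\nu$, let $\theta_p=\mu_p/(2\nu)$. The columns of $A$ are:

- the vectors of $\mathcal A$ and $\mathcal P$;
- $\nu$ copies of each of $\theta_pp\pm\sqrt{1-\theta_p^2}\,e_{D+1}$, for $p\in\mathcal P$;
- the vectors $\pm e_i$ for $D<i\le m$.

These are unit vectors that positively span $\mathbb R^m$, and $A\mathbf 1=\Lambda y_0$. All columns outside $\mathcal A$ are idle, so the run is the given one scaled by $\Lambda$.

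The matrix $AA^{\mathsf T}$ is block diagonal. Its block on $\mathbb R^D$ has trace $S-1+\sum_p\mu_p^2/(2\nu)$, which is at most $S$ for large $\nu$. At every iteration, $\xi=(AA^{\mathsf T})^{-1}Ax$ therefore lies in $\mathbb R^D$ and has Euclidean norm at least $\Lambda\beta/S=1/\sigma$. So some $p\in\mathcal P$ has $p^{\mathsf T}\xi\ge1$. This column has never been used, and hence $(\Pi x)_p=1-p^{\mathsf T}\xi\le0$. ∎

**Proof of Lemma 3.5.** Integrals are over the unit circle with normalized measure, and $\widehat W(t)=\int W(\zeta)\zeta^{-t}$.

*An exact identity.* Let $\Omega$ be any set of $D$ roots of unity that is closed under conjugation. Let $V$ be the space of real functions in the span of $t\mapsto\zeta^t$, $\zeta\in\Omega$. Since $\gamma^D=4$, partial fractions give

$$\prod_{\zeta\in\Omega}\frac{1-z\zeta}{1-z\zeta/\gamma}=4-3\sum_{\zeta\in\Omega}\frac{w_\zeta}{1-z\zeta/\gamma},\qquad w_\zeta=\frac{\gamma-1}3\prod_{\xi\in\Omega\setminus\{\zeta\}}\frac{\zeta-\gamma\xi}{\zeta-\xi}.$$

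Put $K(t)=\sum_\zeta w_\zeta\zeta^{-t}$, which belongs to $V$. Setting $z=0$ shows that $K(0)=1$. The right side of the identity then equals $1-3\sum_{j\ge1}\gamma^{-j}K(-j)z^j$ for $|z|<\gamma$. It vanishes at $z=\zeta^{-1}$ for each $\zeta\in\Omega$. This proves part 1, and it remains to choose $\Omega$.

*The target.* Define

$$B_0(z)=\frac{2(1-z)^2}{4-3z+z^2},\qquad B(z)=B_0(0.99z).$$

The poles of $B_0$ have modulus $2$, and on the unit circle

$$|4-3z+z^2|^2-4|1-z|^4=|1+z|^2.$$

By the maximum principle, $0<|B|<1$ on the closed unit disc. Also $B(0)=1/2$. Expanding $B$ and $1/B$ in power series shows that $K_*=\widehat W$ for $W=\frac23(1/B-\overline B)$.

The function $\varphi=-\ln|B|^2$ on the circle is positive, continuous and invariant under conjugation, and its mean is $\ln4$. Let $H$ be the orthogonal projection of $L^2$ onto the nonnegative frequencies. Since $\ln B$ is holomorphic, $H\varphi=\ln2-\ln B$. Consequently,

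$$W=\tfrac13(1-e^{-\varphi})\exp(H\varphi).$$

*Choice of the roots.* For a large integer $J$, partition the circle into sets $E_1,\dots,E_J$ according to which of $J$ equal subintervals of $[0,\pi]$ contains $|\arg\zeta|$. Fix $\zeta_j\in E_j$. By the prime number theorem, for large $X$ there are distinct primes $\ell_j>300$ with $|\ell_j\varphi(\zeta_j)/X-1|<1/J$.

Put $P=\prod_j\ell_j$ and $p_j=P/\ell_j$, and let $\bar p$ be the average of the $p_j$. Define

$$\tilde\varphi=(p_j/\bar p)\ln4\ \text{ on }E_j,\qquad\tilde W=\tfrac13(1-e^{-\tilde\varphi})\exp(H\tilde\varphi),\qquad W_j=\tilde W\,1_{E_j}.$$

As $J\to\infty$, we have $\tilde\varphi\to\varphi$ uniformly, and so $H\tilde\varphi\to H\varphi$ in $L^2$. Moreover, $\operatorname{Re}H\tilde\varphi=(\tilde\varphi+\ln4)/2$ is uniformly bounded. Hence $\tilde W$ is uniformly bounded and tends to $W$ in $L^2$. With $\beta=10^{-5}$, fix $J$ and the primes so that

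$$\|\tilde W-W\|_1<\beta,\qquad\|W_j\|_1<\beta\ \text{ for all }j.$$

Now let $M\to\infty$, put $n_j=p_jM$, and take

$$\Omega=\bigcup_j\{\zeta\in E_j:\zeta^{n_j}=1\}.$$

This set consists of $N$th roots of unity and contains all $M$th roots of unity. Also $D/M\to\bar p>300$. So $V$ has the required properties, and only part 2 remains.

*The weights.* For $\zeta,\xi$ on the circle, $|\zeta-\gamma\xi|^2=\gamma|\zeta-\xi|^2+(\gamma-1)^2$. The sum of $|\zeta-\xi|^{-2}$ over $\xi\in\Omega\setminus\{\zeta\}$ is $O(N^2)$ for $\zeta\in\Omega$, and $\gamma-1=O(1/N)$. Thus the product defining $w_\zeta$ is bounded, and $w_\zeta=O(1/M)$ uniformly.

Let $\zeta\in\Omega\cap E_j$. We compare this product with

$$\prod_{\xi^{n_j}=1,\ \xi\ne\zeta}\frac{\zeta-\gamma\xi}{\zeta-\xi}=\frac{\gamma^{n_j}-1}{n_j(\gamma-1)}.$$

The factors with $\xi\in E_j$ agree. Each factor equals $1+(\gamma-1)\xi/(\xi-\zeta)$, and $(\gamma-1)n_i$ tends to the value of $\tilde\varphi$ on $E_i$. Taking logarithms of the remaining factors gives Riemann sums. Uniformly for $\zeta$ bounded away from the endpoints of $E_j$, the quotient of the two products is therefore

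$$\exp\int\big(\tilde\varphi(\xi)-\tilde\varphi(\zeta)\big)\frac{\xi}{\xi-\zeta}+o(1)=\exp\big(H\tilde\varphi(\zeta)-\tilde\varphi(\zeta)\big)+o(1).$$

The integral is over $\xi$, and the equality is the Cauchy integral formula for $H$. As $\gamma^{n_j}\to e^{\tilde\varphi(\zeta)}$, we get $n_jw_\zeta=\tilde W(\zeta)+o(1)$ for these $\zeta$.

*The kernel.* Write $K=\sum_jK_j$, where $K_j$ collects the terms with $\zeta\in E_j$. The function $K_j$ has period $n_j$. We claim that

$$K_j(t)=\widehat W_j(t)+o(1)\qquad\text{uniformly for }|t|\le n_j/2.$$

For a trigonometric polynomial $Q$ and large $M$, the average of $Q(\zeta)\zeta^{-t}$ over the $n_j$th roots of unity equals $\widehat Q(t)$ throughout this range. The function $W_j$ is bounded and has finitely many discontinuities. Our estimates on $w_\zeta$ thus bound the error in the claim by $2\|W_j-Q\|_1+o(1)$. Since $Q$ is arbitrary, the claim follows.

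Choose $t_0$ such that $|\widehat W(t)|<\beta$ and $|\widehat W_j(t)|<\beta/J$ for all $j$ and all $|t|>t_0$. For $|t|\le t_0$, the claim gives $|K(t)-K_*(t)|\le\beta+o(1)$.

Now let $t_0<|t|\le N/2$ and $M>2t_0$. Any two of the $n_j$ have least common multiple $N$, and all are multiples of $M$. So $t$ is within $t_0$ of a multiple of $n_j$ for at most one $j$. That term contributes at most $\beta+o(1)$ to $|K(t)|$, and so do all other terms together. Hence $|K(t)-K_*(t)|\le3\beta+o(1)$, which proves part 2. ∎

**Proof of Lemma 3.6.** The recursion gives $Z_{i-1}^2=Z_i^2+2s^2(1-i/d)+s^2r_i^2$, where $0\le r_i\le s$. Summing,

$$Z_0^2=1+(d-1)s^2+s^2\sum_ir_i^2=1+(d-1)s^2(1+O(s^2)). \tag{13}$$

Thus $Z_i=1+O(\varepsilon)$ and $Z_{i-1}-Z_i=O(\varepsilon^2)$. It follows that $r_i-r_{i+1}\ge s/(2d)$, and that

$$hZ_0=(1+O(\varepsilon^2))\,s\sqrt{1-1/d}.$$

With (13), this gives the formula for $h^2$.

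We have $z_i=z_{i-1}+sa_i$ and $\langle a_i,z_i\rangle=s(1-i/d)-r_iZ_i=0$. So the update with $a_i$ gives $z_i$, and its depth is $s\|a_i\|=(1+O(\varepsilon^2))hZ_0$. Finally,

$$-\langle a_l,z_{i-1}\rangle=r_lZ_{i-1}+s(i-1)/d-s\,1_{\{l<i\}}.$$

For $l=i$ this equals $s\|a_i\|^2\ge s(1-1/d)$. For $l>i$ it is smaller by at least $s/(2d)$. For $l<i$ it is at most $s(1-2/d)$, because $r_lZ_{i-1}\le r_lZ_l=s(1-l/d)$. The norms of the $a_l$ agree up to a factor $1+O(\varepsilon^2)$, and $\varepsilon^2=o(1/d)$. Hence $a_i$ is the unique deepest vector. ∎

## B Cycles for constant thresholds

**Proof of Proposition 3.3.** For each $\varepsilon\in(0,1/2]$ we construct a cycle in which all comparisons with $\varepsilon$ are strict. The same cycle then works for all nearby thresholds, and the proposition follows by compactness.

*One round.* Write $\varepsilon=\sin\theta$, and let $q$ be the largest power of $4$ below $\varepsilon^{-2}$. Then $\varepsilon<q^{-1/2}\le2\varepsilon$. Choose an acute angle $\phi$ with

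$$\max\{q^{-1/2},\tan\theta\}<\tan\phi<2\tan\theta.$$

Take orthonormal vectors $e,e',h_1,\dots,h_q$, and put $u=\cos\phi\,e+\sin\phi\,h_1$. For a small $\omega>0$, let $y_1=z+\beta e'$ be the projection of $e$ onto the line through $u+\omega e'$. Here $z$ is a positive multiple of $u$, and $0<\beta<1$.

Let $a_0=y_1-e$. Let $a_1,\dots,a_q$ be orthogonal vectors of equal length in $\operatorname{span}(u,h_2,\dots,h_q)$ with sum $-z$.

At $y=e$, the violation of $a_0$ tends to $\sin\phi$ as $\omega\to0$. Every other $a_i$ has violation $\cos\phi/\sqrt q<\sin\phi$. So the first update uses $a_0$ and gives $y_1$.

At a point $y_1+\sum_{i\in I}a_i$ with $I\subseteq\{1,\dots,q\}$, the columns indexed by $I$ have violation zero. The column $a_0$ is idle, because $\langle a_0,y_1\rangle=0$ and $\langle a_0,a_i\rangle=\beta^2/q$. Each remaining $a_i$ has violation at least $1/\sqrt{q(1+\omega^2)}>\varepsilon$, and its update adds exactly $a_i$. After $q+1$ updates we therefore reach $\beta e'$.

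The $e$- and $e'$-coordinates of $y$ are nonnegative throughout. So is the $e'$-coordinate of every column.

*The cycle.* Choose integers $p$ and $s$ with $2^p\ge\beta^{-2}$ and $2^p/\sqrt s<\varepsilon$. The set

$$S=\{2^i-1:0\le i\le qs+1\}$$

has distinct nonzero differences, also modulo a large integer $D$. Partition $S\setminus\{0,1\}$ into sets $S_1,\dots,S_q$ of size $s$, and index the coordinates by $\mathbb Z_D$.

Round $k$, for $k=0,\dots,D-1$, consists of $p$ rescalings along $e_k$ followed by the updates above. For $e,e',h_1,\dots,h_q$ we use $e_k$, $e_{k+1}$ and the indicator vectors of $k+S_1,\dots,k+S_q$, all normalized after these rescalings. Every inner product that occurs is diagonal, with the coordinate vectors having lengths in $[1,2^p]$. By (R2) and $\tan\phi<2\tan\theta$, the columns of round $k$ are idle at each of its $p$ rescalings.

Now consider a column of round $j\ne k$ during round $k$. Its support shares at most one coordinate with that of $y$. Unless this coordinate lies in $\{j,j+1\}\cap\{k,k+1\}$, the violation is at most $2^p/\sqrt s<\varepsilon$. Two cases remain.

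- If $j=k-1$, the inner product is nonnegative, by the signs noted above.
- If $j=k+1$, the violation is at most its value at the start of round $k+1$, which is below $\varepsilon$.

So the run follows the rounds as described. After $D$ rounds, the inner product has been multiplied by $4^p$, and $y$ by $2^{p(D-1)}\beta^D\ge1$.

Finally, $y$ always has at most $|S|$ nonzero coordinates. The vectors $\mathbf 1$ and $-\mathbf 1$ therefore have violation at most $2^p\sqrt{|S|/D}$, and they are idle for large $D$. ∎
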